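# Learning through a Nonlinear Link: Minimax Regret of Generalized Linear Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online leader-follower Markov games in which both rewards and every transition probability are obtained by applying a known link function to a linear function of $d$ features. We determine the minimax regret in the number of episodes $T$ and of leader actions $A$. It does not depend on the number of states, and it is governed by the smoothness of the link at the single point where the link vanishes. If the derivative of the link is $\alpha$-Hölder there, with $0\le\alpha\le1/2$, the rate is $\sqrt{AT}+A^{1/4}T^{3/4-\alpha/2}$. If the follower's reward is linear, or there is no follower, it is $\min\{A^{1/4}T^{3/4-\alpha/2},T^{1-\alpha}\}$. Thus smoothness $3/2$ is the threshold for $\sqrt T$-regret, and differentiability alone gives $T^{3/4}$. Our algorithm needs no Bellman completeness assumption.

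## 1 Introduction

In a Markov Stackelberg game (MSG), a leader commits to a policy and a follower reacts to it. When the follower is myopic and responds quantally, the leader can learn his response by maximum likelihood without seeing his rewards (Chen et al., 2023). Large state spaces require a structural model, and the standard one takes rewards and transitions to be linear in known features.

Anonymous (n.d.) proposed the algorithm *Planning after Estimation* (PES) for these games, together with a nonlinear example, the *generalized linear MSG*. Its transitions are
$$P_h(s'\mid s,a,b)=\sigma\big(\phi(s,a,b)^\top\mu_h(s')\big),$$
with a separate unknown vector $\mu_h(s')$ for each next state, and its rewards use the same link $\sigma$. That work analyzes the model through value functions of the form $\sigma(\phi^\top w)$, for which it asserts Bellman completeness.

However, a link does not commute with a sum. A Bellman backup here contains $\sum_{s'}W(s')\,\sigma(\phi^\top\mu_h(s'))$, which is a two-layer network with one neuron per state. The transition matrix can have high rank, and the number of parameters grows with the state space. This raises the following question:

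*For which links can a generalized linear MSG be learned at the $\sqrt T$ rate regardless of the number of states, and what is the rate for the others?*

We answer it for Hölder classes of links. Let $\alpha\in[0,1/2]$ be the Hölder exponent of $\sigma'$ at the zero of $\sigma$. For $2\le A\le T$ we prove the following matching upper and lower bounds, up to factors polynomial in $\log T$ and the structural parameters of Section 3.

| Follower's reward | General $\alpha$ | $\alpha=0$ | $\alpha=1/2$ |
|---|---|---|---|
| Generalized linear | $\sqrt{AT}+A^{1/4}T^{3/4-\alpha/2}$ | $A^{1/4}T^{3/4}$ | $\sqrt{AT}$ |
| Linear, or no follower | $\min\{A^{1/4}T^{3/4-\alpha/2},T^{1-\alpha}\}$ | $A^{1/4}T^{3/4}$ | $\sqrt T$ |

The zero of the link matters because frequently seen states can be learned one by one, whereas rare states have probabilities near zero. Where the link is almost linear, their combined effect can be learned by one linear regression.

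The column $\alpha=0$ is the model as originally defined, so the $\sqrt T$ guarantee proposed for it does not hold. On the other hand, an MDP with generalized linear transitions and a smooth link has $\sqrt T$-regret, with no dependence on the numbers of states or actions.

## 2 Related Work

**Online Stackelberg Games.** Chen et al. (2023) give optimistic algorithms against quantal followers under linear or Bellman-complete approximation. PES replaces their constraints by a penalized objective, following Liu et al. (2023), and we retain this form. Zhang (2026) obtains the minimax leading term $\tilde\Theta(dH^{3/2}\sqrt T)$ for linear games. To our knowledge, the minimax rate for generalized linear transitions was unknown even without a follower.

**RL with Generalized Linear Models.** Extensions of linear MDPs (Jin et al., 2020) usually put the link on the value function and assume closure under backups (Wang et al., 2021; Jin et al., 2021). Zhang et al. (2025) put it on the reward and keep the transitions linear. Multinomial logistic MDPs (Hwang & Oh, 2023) assume known features of the next state, so they have only $d$ unknown parameters per step.

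**Techniques.** We use Maurey's sampling argument (Pisier, 1981; Barron, 1993), coverability (Xie et al., 2023), and the disagreement-based loss of Amortila et al. (2024). The rate $A^{1/4}T^{3/4}$ is a known lower bound for linear contextual bandits whose dimension grows polynomially in $T$ (Abe et al., 2003). Our dimension is polylogarithmic. We hide information from repeated states by matching moments, as in Raskhodnikova et al. (2009). Our lower bound for the follower uses a needle in the spirit of Dong et al. (2021). A threshold at $3/2$ also occurs for plug-in estimation of power sums of a distribution (Jiao et al., 2017).

## 3 Preliminaries

**Notation.** We write $x=(s,a,b)$, $A=|\mathcal A|$, $\|v\|_M^2=v^\top Mv$, and $\ell=\log(4HT/\delta)$, where $\delta\in(0,1)$ is the failure probability. The symbols $\lesssim$ and $\tilde O$ hide a universal polynomial in $d,H,\kappa,e^\eta,\ell$. They never hide $|\mathcal S|$, $A$ or $|\mathcal B|$.

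### 3.1 Leader-Follower Markov Games

The sets $\mathcal S,\mathcal A,\mathcal B$ are finite, the horizon is $H$, and the initial state $s_1$ is fixed. The rewards $u_h$ of the leader and $r_h$ of the follower lie in $[0,1]$. The leader announces $\pi=\{\pi_h:\mathcal S\to\Delta(\mathcal A)\}$. For a function $e$, put $(\pi_he)(s,b)=\sum_a\pi_h(a|s)e(s,a,b)$. The follower responds with
$$\upsilon_h^\pi(b|s)\propto\exp\big(\eta\,(\pi_hr_h)(s,b)\big),$$
where $\eta>0$ is known. Given the state, the two actions are independent.

The leader observes states, both actions and her own rewards. Let $J(\pi)$ be her expected return and $W_h^\pi$ her value function. Because the follower is myopic, the optimal values satisfy
$$W_h^\star(s)=\max_{\pi_h(\cdot|s)}\big\langle (u_h+P_hW^\star_{h+1})(s,\cdot,\cdot),\ \pi_h\otimes\upsilon_h^\pi\big\rangle .$$
The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(W_1^\star(s_1)-J(\pi^t))$.

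### 3.2 Generalized Linear MSG

**Definition 1.** *For $\alpha\in[0,1/2]$ and $\kappa\ge1$, let $\Sigma(\alpha,\kappa)$ consist of the differentiable $\sigma:\mathbb R\to\mathbb R$ with*
$$\sigma(0)=0,\quad\sigma'(0)=1,\quad1/\kappa\le\sigma'\le\kappa,\quad|\sigma'(z)-1|\le\kappa|z|^\alpha .$$
*An MSG is generalized linear if, for a known link $\sigma$ and known features $\phi(x)\in\mathbb R^d$,*
$$u_h=\sigma(\phi^\top\varphi_h),\qquad P_h(j|\cdot)=\sigma(\phi^\top\mu_h(j)),\qquad r_h=\sigma(\phi^\top\theta_h^\star).$$
*It has a linear follower if instead $r_h=\phi^\top\theta_h^\star$.*

Definition 3 of Anonymous (n.d.) assumes $\sigma'\in(c_1,c_2)$, and its bounds require $c_1>0$. Such a link has a unique zero $z_0$. Replacing it by $\sigma(z_0+z/\sigma'(z_0))$ and appending a constant feature puts it in $\Sigma(0,c_2/c_1)$. If $\sigma''$ is also bounded, it lies in some $\Sigma(1/2,\kappa)$. MDPs are the case $|\mathcal B|=1$.

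We work in the coordinates given by the next lemma. Put $R=\kappa d^{3/2}$.

**Lemma 1.** *After a change of coordinates depending only on $\phi$, we have $\|\phi\|\le1$ and $\sum_j\|\mu_h(j)\|\le R$. Every parameter that defines a $[0,1]$-valued reward has norm at most $R$. There are measures $\nu_h$ of mass at most $\kappa R$ with $\mathbb P^\pi(s_h=s)\le\nu_h(s)$ for all $\pi,s$.*

## 4 Algorithm Framework: PES with Restarts

### 4.1 Plug-in Model and Corrections

The algorithm runs in phases. At the start of a phase it uses all earlier episodes $i$, with $\phi_h^i=\phi(x_h^i)$, to compute $\Lambda_h=I+\sum_i\phi_h^i\phi_h^{i\top}$ and
$$\hat\mu_h\in\arg\min_{\sum_j\|\mu(j)\|\le R}\ \sum_i\Big[\sum_j\Psi\big(\phi_h^{i\top}\mu(j)\big)-\phi_h^{i\top}\mu(s^i_{h+1})\Big],\qquad\Psi(z)=\int_0^z\sigma .\tag{4.1}$$
It also picks any $\hat\varphi_h$ of norm at most $R$ that reproduces the observed rewards. Put $\hat u_h=\sigma(\phi^\top\hat\varphi_h)$ and $\hat P_h(j|\cdot)=\sigma(\phi^\top\hat\mu_h(j))$. The latter need not be a probability kernel, but $\sum_j|\hat P_h(j|x)|\le\kappa R$.

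It remains to learn the plug-in error
$$Q_h^W=u_h+P_hW-\hat u_h-\hat P_hW .$$
We use a finite *correction class* $\mathcal G_h$, constructed in Appendix B, whose members are a linear function plus $n$ nonlinear units. Define
$$m=T^{1/2-\alpha},\qquad\beta=\frac m{\sqrt{\max(n,1)}},\qquad\omega_h(v)=\|v\|_{\Lambda_h^{-1}}+T^{-1/2},\qquad\Gamma_h=C_\star\min\{1,\beta\,\omega_h(\phi)\},$$
where $C_\star$ is the constant of Proposition 1 below. All these objects stay fixed during the phase.

### 4.2 Estimation and Greedy Planning

Write $r^\theta$ for the follower's reward with parameter $\theta$, and $\upsilon^{\pi,\theta}$ for his response. Let $\Theta$ be a minimal $1/T$-net of $\{\theta:0\le r^\theta\le1\}$, contained in that set.

A hypothesis is $f=(g_h,\theta_h)_{h\le H}\in\mathcal F=\prod_h(\mathcal G_h\times\Theta)$. It defines $W^f_{H+1}=0$ and
$$U_h^f=\hat u_h+\hat P_hW_{h+1}^f+g_h+\Gamma_h,\qquad W_h^f(s)=\mathrm{clip}_{[0,H]}\max_{\pi_h(\cdot|s)}\big\langle U_h^f(s,\cdot,\cdot),\ \pi_h\otimes\upsilon_h^{\pi,\theta_h}\big\rangle .$$
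Let $\pi^f$ attain these maxima.

The losses use only the earlier episodes of the *current phase*, which we denote by $i<t$. With $Y_h^i=u_h^i+W(s^i_{h+1})-(\hat u_h+\hat P_hW)(x_h^i)$, set
$$\mathcal C_h^t(g,g';W)=\sum_{i<t}\mathbf 1\big\{|g-g'|(x_h^i)\ge4\Gamma_h(x_h^i)\big\}\Big[(g(x_h^i)-Y_h^i)^2-(g'(x_h^i)-Y_h^i)^2\Big],$$
$$L_1^t(f)=-\sum_h\sum_{i<t}\log\upsilon_h^{\pi^i,\theta_h}(b_h^i|s_h^i),\qquad L_2^t(f)=\sum_h\max_{g'\in\mathcal G_h}\mathcal C_h^t(g_h,g';W^f_{h+1}).$$
The indicator is the filter of Amortila et al. (2024), with a threshold that varies with $x$. It keeps the approximation error from being multiplied by $\sqrt A$.

**Algorithm 1** PES with Restarts

1. **Input:** width $n$ and multiplier $\lambda$.
2. Start a phase by computing $\Lambda_h,\hat u_h,\hat P_h,\mathcal G_h,\Gamma_h$ for all $h$.
3. In episode $t$, choose $f^t\in\arg\max_{f\in\mathcal F}\{W_1^f(s_1)-\lambda L_1^t(f)-\lambda L_2^t(f)\}$ and execute $\pi^t=\pi^{f^t}$.
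4. If for some $h$ the sum of $\|\phi_h^i\|^2_{\Lambda_h^{-1}}$ over this phase has reached $1$, go to line 2. Otherwise go to line 3.

## 5 Regret Analysis

### 5.1 Approximating the Bellman Backups

The following proposition takes the place of a completeness assumption.

**Proposition 1.** *Let $0\le n\le2m$. There is $C_\star\lesssim1$, computable from $d,H,\kappa,\ell$, with the following properties. We have $\log|\mathcal G_h|\lesssim n+1$, and every $g\in\mathcal G_h$ satisfies $|g|\le C_\star$. If $n=0$, every $g$ equals $\phi^\top w$ with $\|w\|\le C_\star$. With probability at least $1-\delta/4$, in every phase, for every $h$ and every $W:\mathcal S\to[0,H]$, some $g_h^W\in\mathcal G_h$ satisfies*
$$|g_h^W-Q_h^W|\le\Gamma_h\quad\text{everywhere}.$$

### 5.2 Decoupling Bounds

Fix $h$. Let $\mathbb E^i$ average over $x_h$ under $\pi^i$. Let $\bar{\mathbb E}^i$ average over $s_h$ under $\pi^i$ and a uniform $b\in\mathcal B$. In both, the integrand is held fixed.

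**Proposition 2.** *For any sequence of at most $T$ policies $\pi^t$, functions $|e^t|\lesssim1$, and $\epsilon>0$,*
$$\sum_t\mathbb E^t|e^t|\le\epsilon\sum_t\sum_{i<t}\mathbb E^i(e^t)^2+\tilde O(\epsilon T+D/\epsilon+D),$$
$$\sum_t\bar{\mathbb E}^t|\pi_h^te^t|\le\epsilon\sum_t\sum_{i<t}\bar{\mathbb E}^i(\pi_h^ie^t)^2+\tilde O(\epsilon T+D/\epsilon+D),$$
*with $D=A$. If $e^t=\tilde\phi^\top v_t$ for a fixed map $\tilde\phi$ into the unit ball of $\mathbb R^d$ and $\|v_t\|\lesssim1$, one may take $D=d$.*

### 5.3 Theoretical Guarantees

**Theorem 1.** *Let $\sigma\in\Sigma(\alpha,\kappa)$. Each bound below holds for Algorithm 1 with probability at least $1-\delta$.*

*(a) For either type of follower, $n=\lceil m/\sqrt A\rceil$ and $\lambda=\sqrt{A/(nT)}$ give*
$$\mathrm{Reg}(T)\lesssim\sqrt{AT}+A^{1/4}T^{3/4-\alpha/2}.$$

*(b) For a linear follower, $n=0$ and $\lambda=1/(m\sqrt T)$ give $\mathrm{Reg}(T)\lesssim T^{1-\alpha}$.*

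The proof, given in Appendix C, has three steps.

**Step 1.** The estimates (4.1) have total squared error $\tilde O(1)$ in the $\Lambda_h$-norm, however many states there are.

**Step 2.** The linear part of $Q_h^W$ is absorbed by a linear correction. Hölder's inequality bounds the rest by $\tilde O(m\,\omega_h)$, and sampling $n$ units divides this by $\sqrt n$.

**Step 3.** There are $\tilde O(1)$ phases. In case (a), each costs $\sqrt{AnT}$ for estimation and $m\sqrt{T/n}$ for approximation, and we balance the two.

The next theorem, proved in Appendix D, shows that these rates are optimal.

**Theorem 2.** *There is a universal $c>0$ such that, for each $\alpha\in[0,1/2]$, some link $\sigma_\alpha\in\Sigma(\alpha,2)$ has the following property. For all $2\le A\le T$ and every algorithm:*

*(a) Some generalized linear MSG with $|\mathcal B|=1$, $H=3$ and $d=O(\log^4T)$ forces*
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\min\{A^{1/4}T^{3/4-\alpha/2},T^{1-\alpha}\}/\log^7T.$$

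*(b) Some generalized linear MSG with one state, $|\mathcal B|=2$, $H=\eta=1$ and $d=O(\log A)$ forces $\mathbb E\,\mathrm{Reg}(T)\ge c\sqrt{AT}$. This part also holds for a $C^\infty$ link.*

The table in Section 1 follows. Indeed, $\sqrt{AT}\le A^{1/4}T^{3/4-\alpha/2}\le T^{1-\alpha}$ when $A\le T^{1-2\alpha}$, and both inequalities reverse otherwise. On the hard instances, the factors hidden in Theorem 1 are polylogarithmic in $T$.

**Comparison with PES.** Theorem 1 and Proposition 2 of Anonymous (n.d.), combined with the completeness assertion in its Appendix C, would give $\sqrt T$-regret with no dependence on $A$. Theorem 2 rules this out in two independent ways. The second persists for smooth links and $H=1$, because the follower reveals only a *difference* of two generalized linear rewards.

## 6 Case Study: Logistic Transition Densities

The link in Theorem 2(a) oscillates near zero, but the exponent $3/4$ also occurs for an ordinary link used as a density. Let $\varsigma$ be the logistic function on $[-1,1]$, continued along its tangent lines. Consider the link $\varsigma/M$, where $M$ is comparable to the number of states. After normalization it lies in $\Sigma(0,2)$ for every $M$. Theorem 1 therefore gives regret $\tilde O(T^{3/4})$ for two actions, uniformly in $M$.

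**Theorem 3.** *Fix $k\ge5$ with $k\equiv1\pmod4$, and let $T$ be large. For every algorithm, some two-action MDP with link $\varsigma/T^3$, $H=3$ and $d=O_k(T^{1/(2k)})$ forces $\mathbb E\,\mathrm{Reg}(T)\ge c_kT^{3/4-1/(4k)}$, where $c_k>0$.*

Since $k$ can be arbitrarily large, no bound $\mathrm{poly}(d)\,T^\rho$ with $\rho<3/4$ holds uniformly in $M$.

## 7 Conclusion

We determined the minimax regret of generalized linear MSGs in $T$ and $A$. Nonlinear transitions preserve the $\sqrt T$ rate once the link has smoothness $3/2$ at its zero, and in the worst case not before. A nonlinear follower reward can cost $\sqrt{AT}$ however smooth the link is. Our results are statistical: we have not optimized the hidden polynomial, and we do not claim that line 3 of Algorithm 1 can be solved efficiently.

## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

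N. Abe, A. Biermann, P. Long. Reinforcement learning with immediate rewards and linear hypotheses. *Algorithmica*, 2003.

P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. arXiv:2401.12216, 2024.

Anonymous. Exploration in the face of strategic responses: Provable learning of online Stackelberg games. Manuscript, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

S. Chen, M. Wang, Z. Yang. Actions speak what you want. arXiv:2307.14085, 2023.

K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS*, 2021.

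T. Hwang, M. Oh. Model-based reinforcement learning with multinomial logistic function approximation. *AAAI*, 2023.

J. Jiao, K. Venkat, Y. Han, T. Weissman. Maximum likelihood estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2017.

C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension. *NeurIPS*, 2021.

Z. Liu et al. Maximize to explore. *NeurIPS*, 2023.

N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.

Y. Wang, R. Wang, S. Du, A. Krishnamurthy. Optimism in reinforcement learning with generalized linear function approximation. *ICLR*, 2021.

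T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

S. Zhang et al. Generalized linear Markov decision process. arXiv:2506.00818, 2025.

W. Zhang. Rationality-agnostic reinforcement learning for quantal Stackelberg equilibrium: Minimax regret and adaptation. arXiv:2612.04752, 2026.

## A Technical Lemmas

*Proof of Lemma 1.* Restrict to the span of the features. Choose $x_1,\dots,x_d$ maximizing $|\det(\phi(x_1),\dots,\phi(x_d))|$, a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every feature is a combination of these with coefficients in $[-1,1]$. Mapping $\phi(x_i)$ to the $i$-th basis vector divided by $\sqrt d$ gives $\|\phi\|\le1$.

In these coordinates, $\|w\|\le\sqrt d\sum_i|\phi(x_i)^\top w|$ for every $w$. Since $0\le\sigma^{-1}(p)\le\kappa p$ for $p\ge0$, the reward parameters have norm at most $R$. Likewise $\|\mu_h(j)\|\le\kappa\sqrt d\sum_iP_h(j|x_i)$, and the right side sums to $R$. Take $\nu_1$ to be the point mass at $s_1$, and $\nu_{h+1}(j)=\kappa\|\mu_h(j)\|\ge\max_xP_h(j|x)$. □

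**Lemma 2.** *Let $X_i$ be adapted. Each inequality below holds for all partial sums with probability at least $1-\delta'$.*

1. *$\sum X_i\le\sum\log\mathbb E_{i-1}e^{X_i}+\log(1/\delta')$.*
2. *If $0\le X_i\le V$, then $\sum\mathbb E_{i-1}X_i\le2\sum X_i+2V\log(1/\delta')$.*
3. *If $e_i$ is predictable and $\varepsilon_i$ is conditionally centered in an interval of length $H$, then $2\sum e_i\varepsilon_i\le\frac14\sum e_i^2+2H^2\log(1/\delta')$.*

*Proof.* Part 1 is Ville's inequality. For part 2, apply it to $-X_i/V$ and use $e^{-z}\le1-z/2$ on $[0,1]$. For part 3, apply it to $e_i\varepsilon_i/H^2$ and use Hoeffding's lemma. □

**Lemma 3.** *Let $p,q$ be the softmax distributions of $y,y'\in[0,\eta]^{\mathcal B}$. Let $z$ be $y'-y$ minus its average over $\mathcal B$. Then*
$$\|p-q\|_1\le2e^\eta\operatorname{avg}|z|,\qquad1-\sum_b\sqrt{p_bq_b}\ge\tfrac18e^{-\eta}\operatorname{avg}z^2 .$$

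*Proof.* Along the segment from $y$ to $y'$, all probabilities lie between $e^{-\eta}/|\mathcal B|$ and $e^\eta/|\mathcal B|$, and $\dot p_b=p_b(z_b-\mathbb E_pz)$. This gives the first bound. The left side of the second is $\frac12\sum(\sqrt{p_b}-\sqrt{q_b})^2\ge\frac18\sum\min(p_b,q_b)\log^2(q_b/p_b)$. Finally, $\log(q/p)$ is $z$ plus a constant, and adding a constant cannot decrease $\operatorname{avg}z^2$. □

**Lemma 4.** *With probability at least $1-\delta/4$, in every phase and for every $h$,*
$$\sum_j\|\hat\mu_h(j)-\mu_h(j)\|_{\Lambda_h}^2\le\gamma^2,\qquad\gamma=4R\sqrt\ell .$$

*Proof.* Fix the step and the number of past episodes, and drop $h$. Write $s_i'$ for the next state in episode $i$. Put
$$Z_j=\sum_i\phi^i\big(\mathbf 1\{s_i'=j\}-P(j|x^i)\big),\qquad Z^2=\sum_j\|Z_j\|^2_{\Lambda^{-1}}.$$
For fixed $\xi\in\{\pm1\}^{\mathcal S}$, the noise $\xi(s_i')-P\xi(x^i)$ is conditionally $1$-sub-Gaussian. Integrating its exponential supermartingale against a standard Gaussian (Abbasi-Yadkori et al., 2011) gives
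$$\mathbb E\Big[(\det\Lambda)^{-1/2}\exp\Big(\tfrac12\Big\|\sum_j\xi(j)Z_j\Big\|^2_{\Lambda^{-1}}\Big)\Big]\le1.$$
Average over uniform $\xi$. Jensen's inequality yields $\mathbb E[(\det\Lambda)^{-1/2}e^{Z^2/2}]\le1$. Since $\det\Lambda\le(1+T)^d$, Markov's inequality and a union bound over steps and episode counts give $Z^2\le3d\ell$.

Let $w_j=\hat\mu(j)-\mu(j)$ and $E^2=\sum_j\|w_j\|^2_\Lambda$. First-order optimality in (4.1) and $\sigma'\ge1/\kappa$ give
$$\frac1\kappa\sum_{i,j}(\phi^{i\top}w_j)^2\le\sum_jw_j^\top Z_j\le EZ.$$
Also $\sum_j\|w_j\|^2\le4R^2$. Hence $E^2\le4R^2+\kappa EZ$, and so $E\le2R+\kappa Z\le\gamma$. □

**Lemma 5.** *Take at most $T$ positive semidefinite $D\times D$ matrices $M_t$ of trace at most $1$. Suppose $\|v_t\|^2\le DV^2$ and $\|v_t\|_{M_t}\le V$. Then for $\epsilon>0$,*
$$\sum_t\|v_t\|_{M_t}\le\epsilon\sum_t\sum_{i<t}\|v_t\|_{M_i}^2+\epsilon TV^2+2D\Big(V+\frac1{4\epsilon}\Big)\log(1+T).$$

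*Proof.* Let $G_t=I/D+\sum_{i<t}M_i$ and $\tau_t=\operatorname{tr}(G_t^{-1}M_t)$. We have $\det G_{t+1}\ge(1+\tau_t)\det G_t$, and the determinant grows in total by a factor of at most $(1+T)^D$. Thus $\sum_t\min(1,\tau_t)\le2D\log(1+T)$. If $\tau_t>1$, bound the $t$-th term by $V$. Otherwise bound it by $\|v_t\|_{G_t}\sqrt{\tau_t}\le\epsilon\|v_t\|^2_{G_t}+\tau_t/(4\epsilon)$. □

## B Proofs of the Approximation and Decoupling Bounds

*Proof of Proposition 1.* Drop $h$ and put $\psi(z)=\sigma(z)-z$. Then $|\psi'(z)|\le\kappa\min(1,|z|^\alpha)$.

**Construction.** Take minimal nets inside the following balls:

- $\mathcal X$, a $1/T$-net of the unit ball, with $\bar\phi$ denoting a point of $\mathcal X$ nearest to $\phi$;
- $\mathcal W$, a $1/T$-net of the ball of radius $2HR$;
- $\mathcal V$, a $1/T^2$-net of the ball of radius $R$.

For $n=0$, let $\mathcal G=\{\phi^\top w:w\in\mathcal W\}$.

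For $q:\mathcal X\to\mathbb R$, put $\|q\|_\omega=\max_{\mathcal X}|q|/\omega$. Let $\mathcal D$ consist of $0$ and all $\pm q/\|q\|_\omega$, where $q\ne0$ is either a halfspace indicator on $\mathcal X$ or a function $\psi(v^\top w)-\psi(v^\top w')$ with $w,w'\in\mathcal V$. By Sauer's lemma there are at most $(|\mathcal X|+1)^{d+1}$ such indicators, so $\log|\mathcal D|\lesssim1$.

For $n\ge1$, put $C_0=5\kappa HR\gamma$, and let $\mathcal G$ consist of the functions
$$\phi^\top w+\frac{C_0m}n\sum_{i=1}^nq_i(\bar\phi),\qquad w\in\mathcal W,\ q_i\in\mathcal D,$$
clipped to $[-4\kappa HR,4\kappa HR]$. The size and boundedness claims follow. Since $|Q^W|\le4\kappa HR$, clipping cannot increase the error, and the error is always $\tilde O(1)$. It remains to achieve error $\tilde O(\beta\omega)$ on the event of Lemma 4. Note that $\beta\ge1/2$.

**Removing the linear part.** We have $Q^W=(u-\hat u)+\phi^\top w+\mathcal N(\phi)$, where
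$$w=\sum_jW(j)(\mu(j)-\hat\mu(j)),\qquad\mathcal N=\sum_jW(j)\,\psi_j,\qquad\psi_j(v)=\psi(v^\top\mu(j))-\psi(v^\top\hat\mu(j)).$$
The vector $\hat\varphi-\varphi$ is orthogonal to all past features, so $|u-\hat u|\le2\kappa R\,\omega(\phi)$. Rounding $w$ to $\mathcal W$ costs at most $1/T\le\omega(\phi)$.

Put $\rho_j=\|\mu(j)\|+\|\hat\mu(j)\|$ and $E_j=\|\mu(j)-\hat\mu(j)\|_\Lambda$. Then $\sum\rho_j\le2R$, and $E_j\le\sqrt T\rho_j$ because $\Lambda\preceq TI$. On the unit ball, $|\psi_j|\le\kappa\rho_j^\alpha E_j\,\omega$. By Hölder's inequality and Lemma 4,
$$\sum_j\rho_j^\alpha E_j\le m\sum_j\rho_j^{1-\alpha}(E_j^2)^\alpha\le m(2R)^{1-\alpha}\gamma^{2\alpha}\le2R\gamma m.\tag{B.1}$$
Thus $|\mathcal N|\lesssim m\,\omega$, which settles $n=0$.

**Sampling the nonlinear part.** There are at most $2RT$ states with $\rho_j>1/T$. For these, round $\mu(j)$ and $\hat\mu(j)$ to $\mathcal V$. The resulting changes in the $\psi_j$ have $\omega$-norms summing to at most $4\kappa R$. By (B.1), the rounded functions have $\omega$-norms summing to at most $2\kappa R\gamma m+4\kappa R$.

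For the other states, write
$$\psi_j(v)=\int_{-\rho_j}^{\rho_j}\psi'(z)\big(\mathbf 1\{v^\top\mu(j)>z\}-\mathbf 1\{v^\top\hat\mu(j)>z\}\big)\,dz .$$
The total absolute weight of these indicators is at most $4\kappa\sum\rho_j^{1+\alpha}\le8\kappa RT^{-\alpha}$. Each has $\omega$-norm at most $\sqrt T$, so together they contribute at most $8\kappa Rm$.

Since $\gamma\ge4$, we have $H(2\kappa R\gamma m+4\kappa R+8\kappa Rm)\le C_0m$. Hence there is a random $q\in\mathcal D$ with
$$\|\mathcal N-C_0m\,\mathbb Eq\|_\omega\le4\kappa HR.$$
By Hoeffding's inequality and a union bound over $\mathcal X$, the average of $n$ independent copies of $q$ is, with positive probability, within $\sqrt{2\log(4|\mathcal X|)/n}$ of $\mathbb Eq$ in $\omega$-norm. This gives error $\tilde O(\beta\omega)$ on $\mathcal X$. The bound extends to every $\phi$, because $\mathcal N$ is $2\kappa HR$-Lipschitz and $\omega(\bar\phi)\le2\omega(\phi)$. □

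*Proof of Proposition 2.* Put $\nu(s,b)=e^\eta\nu_h(s)/|\mathcal B|$, which has total mass $\tilde O(1)$. Fix $(s,b)$ with $\nu(s,b)>0$. Let $v_t=e^t(s,\cdot,b)$ and $p_t=\pi_h^t(\cdot|s)$, both in $\mathbb R^A$.

For the first inequality, take $w_t=\mathbb P^{\pi^t}(s_h=s,b_h=b)/\nu(s,b)$ and $M_t=w_t\operatorname{diag}(p_t)$. For the second, take $w_t=\mathbb P^{\pi^t}(s_h=s)/(|\mathcal B|\nu(s,b))$ and $M_t=w_tp_tp_t^\top$. In both cases $w_t\le1$, so $\|v_t\|_{M_t}$ bounds $w_t\,p_t^\top|v_t|$ and $w_t|p_t^\top v_t|$, respectively. Apply Lemma 5, multiply by $\nu(s,b)$, and sum over $(s,b)$.

In the linear case, apply Lemma 5 once, with $M_t=\mathbb E^t[\tilde\phi\tilde\phi^\top]$ or $M_t=\bar{\mathbb E}^t[(\pi_h^t\tilde\phi)(\pi_h^t\tilde\phi)^\top]$. □

## C Proof of Theorem 1

Each completed phase at least doubles some $\det\Lambda_h$, so there are at most $1+dH\log_2(1+T)$ phases. It suffices to bound the regret of one phase.

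Condition on the history at its start, and assume the conclusion of Proposition 1 for that phase. Then $\mathcal F$ and all $W^f_h$ are fixed, and $\log|\mathcal F|\lesssim n+1$. Each use of Lemma 2 below includes a union bound over phases, steps, $\mathcal F$ and $\mathcal G_h$. We allot these uses total failure probability $3\delta/4$.

**Widths.** By the stopping rule, $\sum_t\|\phi_h^t\|^2_{\Lambda_h^{-1}}\le2$ over the phase. Hence $\sum_t\omega_h(\phi_h^t)^2\le6$. Lemma 2(2) and Cauchy–Schwarz give
$$\sum_t\mathbb E^t\Gamma_h^2\lesssim\beta^2,\qquad\sum_t\mathbb E^t\Gamma_h\lesssim\beta\sqrt T.\tag{C.1}$$

**An optimistic hypothesis.** Define $f^\circ$ backwards in $h$. Take $g_h=g_h^W$ with $W=W^{f^\circ}_{h+1}$, and take $\theta_h\in\Theta$ nearest to $\theta_h^\star$. Then $U_h^{f^\circ}\ge u_h+P_hW_{h+1}^{f^\circ}$. By Lemma 3, the responses of $f^\circ$ are within $\tilde O(1/T)$ of the true ones. Evaluating the maximum at the optimal policy and inducting on $h$ gives
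$$W_1^{f^\circ}(s_1)\ge W_1^\star(s_1)-\tilde O(1/T).\tag{C.2}$$

**Bellman loss.** Fix $g\in\mathcal G_h$ and $W=W^f_{h+1}$. Put $e=g-g_h^W$ and $\bar e=e\,\mathbf 1\{|e|\ge4\Gamma_h\}$. We have $Y_h^i=Q_h^W(x_h^i)+\varepsilon_i$, where $\varepsilon_i=W(s^i_{h+1})-P_hW(x_h^i)$. Evaluating all functions at $x_h^i$,
$$\mathcal C_h^t(g,g_h^W;W)=\sum_{i<t}\big[\bar e^2+2\bar e\,(g_h^W-Q_h^W)-2\bar e\,\varepsilon_i\big]\ge\sum_{i<t}\big[\tfrac12\bar e^2-2\bar e\,\varepsilon_i\big].$$
By parts 3 and 2 of Lemma 2, this is at least $\frac18\sum_{i<t}\mathbb E^i\bar e^2-\tilde O(n+1)$.

Write $e_h^t$ and $\bar e_h^t$ for these functions when $g$ and $W$ come from $f^t$. Since $\mathcal C_h^t$ is antisymmetric in its first two arguments,
$$L_2^t(f^\circ)\lesssim n+1,\qquad L_2^t(f^t)\ge\frac18\sum_h\sum_{i<t}\mathbb E^i(\bar e_h^t)^2-\tilde O(n+1).\tag{C.3}$$

**Likelihood loss.** Let $\Delta_h^t$ be $\eta(r^{\theta_h^t}-r_h)$ minus its average over $b$. For each $\theta\in\Theta$, apply Lemma 2(1) to half the log-likelihood ratio of $\theta$ against $\theta_h^\star$, and then apply Lemma 3. Replacing $\theta_h^\star$ by its nearest net point changes each log-likelihood by at most $2\eta\kappa/T$. Therefore
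$$L_1^t(f^t)-L_1^t(f^\circ)\ge\frac{e^{-\eta}}4\sum_h\sum_{i<t}\bar{\mathbb E}^i(\pi_h^i\Delta_h^t)^2-\tilde O(1).\tag{C.4}$$

**Regret decomposition.** The Bellman residual of $f^t$ satisfies
$$|U_h^{f^t}-u_h-P_hW^{f^t}_{h+1}|\le|e_h^t|+2\Gamma_h\le|\bar e_h^t|+6\Gamma_h.$$
Also $|U_h^{f^t}|\lesssim1$, and clipping cannot increase the distance to $W_h^{\pi^t}\in[0,H]$. Thus $|W_h^{f^t}-W_h^{\pi^t}|(s)$ is at most
$$\tilde O(1)\,\big\|(\upsilon_h^{\pi^t,\theta_h^t}-\upsilon_h^{\pi^t})(\cdot|s)\big\|_1+\mathbb E^{\pi^t}\Big[|\bar e_h^t|+6\Gamma_h+|W_{h+1}^{f^t}-W_{h+1}^{\pi^t}|(s_{h+1})\ \Big|\ s_h=s\Big].$$
Unroll this recursion and bound the first term by Lemma 3. Then compare $f^t$ with $f^\circ$ in line 3 of the algorithm, using (C.2)–(C.4). For some $V\lesssim1$,
$$\begin{aligned}W_1^\star(s_1)-J(\pi^t)\le{}&V\sum_h\big(\mathbb E^t|\bar e_h^t|+\bar{\mathbb E}^t|\pi_h^t\Delta_h^t|+\mathbb E^t\Gamma_h\big)+\tilde O\big(\lambda(n+1)+1/T\big)\\&-\frac\lambda V\sum_h\sum_{i<t}\big(\mathbb E^i(\bar e_h^t)^2+\bar{\mathbb E}^i(\pi_h^i\Delta_h^t)^2\big).\end{aligned}$$
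We sum this over the phase and use Proposition 2 with $\epsilon=\lambda/V^2$.

**Part (a).** We may assume $A\le T$, since otherwise the bound is trivial. The squared terms cancel. By (C.1), the regret of the phase is
$$\tilde O\big(\lambda nT+A/\lambda+A+m\sqrt{T/n}\big)=\tilde O\big(\sqrt{AT}+A^{1/4}\sqrt{mT}\big).$$

**Part (b).** Now $e_h^t$ is linear in $\phi$, and $\Delta_h^t$ is linear in $(\phi-\operatorname{avg}_b\phi)/2$. Apply Proposition 2 to these functions with $D=d$. We have $|\bar e|\le|e|$ and $e^2\le\bar e^2+16\Gamma_h^2$. By (C.1), passing from $\bar e$ to $e$ therefore costs $\tilde O(\lambda Tm^2)$. The regret of the phase is
$$\tilde O\big(\lambda Tm^2+1/\lambda+m\sqrt T\big)=\tilde O(T^{1-\alpha}).\qquad\square$$

## D Proofs of the Lower Bounds

### D.1 A Family of Games

We may assume $A$ is even, since duplicating an action does not help the learner. Actions are pairs $(i,\xi)\in[A/2]\times\{\pm1\}$. Take distinct $k$-element sets $S(s,i)\subset[D]$ for $s\in[N]$ and $i\in[A/2]$, where $k\ge2$ and $NA/2\le T$. Write $\chi_S(y)=\prod_{j\in S}y_j$. Let $\mathbb E_y$ denote the uniform average over $y\in\{\pm1\}^D$.

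The follower has one action and zero reward. The first transition leads to a uniform *context* $s\in[N]$. The second leads to a state $(c,o)\in[M]\times\{\pm1\}$. The only reward is $\mathbf 1\{o=1\}$, paid at step 3, after which the game moves to a fixed state.

The feature has $D+2$ coordinates: a constant, the indicator of a rewarding state, and a vector $v$. Here $v=\xi\mathbf 1_{S(s,i)}/k$ at context $s$ under action $(i,\xi)$, and $v=0$ elsewhere. The first two coordinates represent the rewards and all transitions except the second.

Each $c$ carries a hidden label $y_c\in\{\pm1\}^D$. We will choose $\mu_2$ so that the second transition is uniform on $[M]\times\{\pm1\}$ when $v=0$, and
$$P_2\big((c,o)\mid s,(i,\xi)\big)=\frac{1+o\,\xi F_{S(s,i)}(y_c)}{2M}.\tag{D.1}$$
For some $\vartheta>0$ and all sets $S,S'$ of the family, the functions $F_S$ will satisfy
$$|F_S|\le1,\qquad\mathbb E_yF_S=0,\qquad\mathbb E_y[\chi_{S'}F_S]=\vartheta\,\mathbf 1\{S'=S\}.\tag{D.2}$$

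Let $z=(z_s)_{s\le N}$ assign an action $z_s=(i_s,\xi_s)$ to each context. Put
$$\rho_z=1+\epsilon\sum_s\xi_s\chi_{S(s,i_s)},\qquad\epsilon=\frac1{4\sqrt{ND}}.$$
If $\rho_z\ge0$, draw the labels independently with density $\rho_z$. Let $\mathbb P_z$ be the resulting law of the learner's history, with the labels integrated out.

Let $\rho_{-s}$ be $\rho_z$ without its $s$-th term. Call $z_{-s}$ *good* if $\rho_{-s}\ge1/2$ everywhere. In that case $\rho_{-s}$ defines a law $\mathbb P_{-s}$, and $\rho_z\ge0$ for every $z_s$.

**Lemma 6.** *Suppose $\operatorname{avg}_{z_s}\mathrm{TV}(\mathbb P_z,\mathbb P_{-s})\le1/4$ for every $s$ and every good $z_{-s}$. Then for some labels,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\vartheta\epsilon T/16-T\sqrt{2\log(2T)/M}.$$

*Proof.* Under $\rho_z$, the mean of $F_{S(s,i)}$ is $\vartheta\epsilon\,\xi_s\mathbf 1\{i=i_s\}$. Let $X$ be the largest absolute deviation of $M^{-1}\sum_cF_S(y_c)$ from its mean, over the at most $T$ sets. Then $\mathbb EX\le\sqrt{2\log(2T)/M}$. Comparing with the policy $s\mapsto z_s$, the regret of episode $t$ is at least
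$$\frac{\vartheta\epsilon}{2N}\sum_s\big(1-\pi_2^t(z_s|s)\big)-X.$$

Draw $z$ uniformly. By Hoeffding's inequality and a union bound over $y$, each $z_{-s}$ is good with probability at least $1-2^{D+1}e^{-2D}\ge1/2$. For good $z_{-s}$, the average over $z_s$ of $\mathbb E_z\pi_2^t(z_s|s)$ is at most $1/A+1/4\le3/4$. Multiply the displayed bound by $\mathbf 1\{\rho_z\ge0\}$, take expectations, and sum over $t$. Since regret is nonnegative, some labels attain the resulting bound. □

### D.2 Proof of Theorem 2(a)

**The link.** For $l\ge1$, put
$$p_l=8^{-l},\qquad k_l=8l^2+1,\qquad\vartheta_l=\frac{p_l^\alpha}{20k_l^2},\qquad t_l(w)=2(w/p_l-1).$$
Let $\mathsf c:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$, supported in $[-3/2,3/2]$, with $|\mathsf c'|\le3$. Let $\zeta$ be smooth, zero on $(-\infty,3/4]$, with $0<\zeta'\le1$ elsewhere. Define
$$\sigma_\alpha(w)=w+\zeta(w)+\sum_{l\ge1}p_l\vartheta_l\,\mathsf c(t_l(w))\sin\big(\pi k_lt_l(w)/2\big).$$
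The summands are supported in the disjoint intervals $[p_l/4,7p_l/4]\subset(0,1/4)$. The derivative of the $l$-th is at most $10\vartheta_lk_l\le p_l^\alpha/2$ in absolute value, which is at most $\min(1/2,w^\alpha)$ on its support. Since $\vartheta_l\to0$, the derivative of $\sigma_\alpha$ at zero exists and equals $1$. Hence $\sigma_\alpha\in\Sigma(\alpha,2)$.

**Parameters.** Take the least $l\ge1$ with $M=8^l/2\ge T$, and drop the subscript $l$. Then $1/(16T)\le p\le1/T$. Put $\tau=8l<k$ and $N=\lceil T^{1/2-\alpha}/\sqrt A\rceil$, so that $NA/2\le T$.

Choose a prime $q\in[k,2k]$ and let $D=kq$. As in Nisan & Wigderson (1994), take the sets $S$ to be graphs, over $k$ fixed points of $\mathbb F_q$, of polynomials of degree less than $l$. There are $q^l\ge T$ of them, and any two share at most $l-1$ elements. Since $\tau(l-1)<k$, no set is covered by $\tau$ others.

Set $\mu_2(c,o)=(p,0,o\,p\,y_c/2)$, and $\mu_2=0$ on all other states. Since $k\equiv1\pmod4$, we have $\sin(\frac\pi2\sum_{j\in S}y_j)=\chi_S(y)$. Therefore (D.1) and (D.2) hold with
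$$F_S(y)=\frac1{2k}\sum_{j\in S}y_j+\vartheta\chi_S(y).$$

**Information from repeated states.** Fix $s$, a good $z_{-s}$, and $z_s$. Let $S^*=S(s,i_s)$. In episode $t$, let $S^t$ and $\xi^t$ be the set and sign played, and let $(c^t,o^t)$ be the state reached.

The contexts and the $c^t$ are independent uniform variables whose law is unaffected by labels or actions. We may therefore draw them in advance and condition on them. With probability at least $1-M/(\tau+1)!\ge63/64$, no $c$ occurs more than $\tau$ times. Assume this event.

For a set $I$ of episodes sharing the same $c$, put
$$G_I(y)=\prod_{t\in I}\big(1+o^t\xi^tF_{S^t}(y)\big).$$
If $S^t\ne S^*$ for all $t\in I$, then $G_I$ does not depend on some coordinate of $S^*$. In that case $\mathbb E_y[\chi_{S^*}G_I]=0$.

In general, let $G_I^0$ be $G_I$ with the terms $\vartheta\chi_{S^t}$ deleted. It has degree at most $\tau<k$, so $\mathbb E_y[\chi_{S^*}G_I^0]=0$. Each factor of $G_I$ is at least $1/4$, whence $|G_I^0/G_I-1|\le(1+4\vartheta)^\tau-1\le8\vartheta\tau$. It follows that $|\mathbb E_y[\chi_{S^*}G_I]|\le8\vartheta\tau\,\mathbb E_yG_I$. Using $\rho_{-s}\ge1/2$,
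$$\left|\frac{\mathbb E_y[\rho_zG_I]}{\mathbb E_y[\rho_{-s}G_I]}-1\right|\le\iota:=16\epsilon\vartheta\tau\le\frac13.$$

The posterior of the labels factorizes over $c$. So, under a label density $\rho$, the conditional probability of $o^t$ given the past and the current action is $\frac12\mathbb E_y[\rho G_{I\cup\{t\}}]/\mathbb E_y[\rho G_I]$, where $I$ lists the earlier visits to $c^t$. The two conditional laws have ratio within $1\pm3\iota$, so their KL divergence is at most $9\iota^2$. They coincide unless $S^*$ was played in $I\cup\{t\}$. Each play of $S^*$ thus affects at most $\tau$ episodes.

Under $\mathbb P_{-s}$, averaging over $z_s$ and the contexts, $S^*$ is played $2T/(NA)$ times in expectation. By the chain rule, the average KL divergence contributed by our event is at most
$$9\iota^2\tau\cdot\frac{2T}{NA}=\frac{288\,\vartheta^2\tau^3T}{N^2AD}\le\frac{\tau^3}{k^4D}\le\frac1{729}.$$
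Pinsker's and Jensen's inequalities bound the average total variation by $1/64+1/27<1/4$.

**Conclusion.** Let $\mathcal R$ be the algorithm's worst expected regret over the games in the statement. Lemma 6 gives $\mathcal R+\sqrt{2T\log(2T)}\ge\vartheta\epsilon T/16$. These games also include every two-armed Bernoulli bandit, through one-hot features and a random transition to a rewarding state. So $\mathcal R=\Omega(\sqrt T)$ (Auer et al., 2002), and hence $\mathcal R=\Omega(\vartheta\epsilon T/\sqrt{\log T})$.

Finally, $\vartheta\epsilon=\Omega\big(T^{-\alpha}/(\sqrt N\log^6T)\big)$ and $N\le2\max\{1,T^{1/2-\alpha}/\sqrt A\}$. This gives the claim. □

### D.3 Proof of Theorem 2(b)

Use either $\sigma_\alpha$ or the smooth link $w+\zeta(w)$; they agree on $[1/4,\infty)$. Choose unit vectors $v_a$ in dimension $O(\log A)$ with $|v_a^\top v_{a'}|\le1/2$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability.

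Let $\mathcal B=\{0,1\}$, $\phi(a,b)=(1,b,v_a)$ and $u(a,b)=b$. For a hidden action $a^*$, take $\theta^\star=(3/8,1/4,\varrho\,v_{a^*})$. Here $\varrho\in[1/8,1/4]$ is chosen by continuity so that
$$\zeta(5/8+\varrho)=\epsilon:=\zeta(7/8)\sqrt{A/T}\le\tfrac18\sqrt{A/T}.$$
All arguments $\phi^\top\theta^\star$ lie in $[1/4,3/4]$, where the link is the identity, except that of $(a^*,1)$, which is at most $7/8$. Thus $r\in[0,1]$, and
$$r(a,1)-r(a,0)=\tfrac14+\epsilon\,\mathbf 1\{a=a^*\}.$$

The follower plays $b=1$ with log-odds $1/4+\epsilon\pi(a^*)$. The KL divergence of one episode, from the game with $\varrho=0$ to this one, is therefore at most $\epsilon^2\pi(a^*)/8$. Averaged over $a^*$, the total divergence is at most $\epsilon^2T/(8A)\le1/512$. By Pinsker's inequality, the average of $\mathbb E\pi^t(a^*)$ is at most $1/A+1/32<3/4$.

The logistic function has slope at least $1/5$ on $[1/4,3/8]$. Hence the average regret is at least $\epsilon T/20=\Omega(\sqrt{AT})$. □

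### D.4 Proof of Theorem 3

Use Appendix D.1 with $A=2$, $N=\lceil\sqrt T\rceil$, $M=T^3$, $D=k\lceil N^{1/k}\rceil$, and any $N$ distinct $k$-sets. Set $\mu_2(c,o)=(0,0,o\varrho y_c)$ with $\varrho\in(0,1]$, and give all other states probability zero through the constant feature. Then (D.1) holds with
$$F_S(y)=\tanh\Big(\frac\varrho{2k}\sum_{j\in S}y_j\Big).$$
This function is odd and depends only on the coordinates in $S$. The coefficient $\vartheta=\mathbb E_y[\chi_SF_S]$ is a $k$-th finite difference. It equals $(\varrho/2k)^k$ times an average of $\tanh^{(k)}$ over $[-\varrho/2,\varrho/2]$. Since $\tanh^{(k)}(0)>0$, a small $\varrho$ depending only on $k$ makes $\vartheta>0$. So (D.2) holds.

With probability at least $1-1/(2T)$, no $c$ is repeated. On this event, the conditional laws of $o^t$ under $\mathbb P_{-s}$ and $\mathbb P_z$ differ only at visits to $s$, where their means are $0$ and $\pm\vartheta\epsilon$. The average KL divergence is at most $\epsilon^2T/N\le1/(16D)$, so the total variation is at most $1/4$ for large $T$. Lemma 6 now gives
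$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\vartheta T}{64\sqrt{ND}}-o(1)\ge c_kT^{3/4-1/(4k)}.\qquad\square$$
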